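# A Short Analysis of Online Autobidding in First-Price Auctions with ROI Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a bidder that maximizes value over $T$ first-price auctions, faces a return-on-investment (ROI) constraint, and sees only wins and losses. Anonymous (2026) proved that the algorithm UCB-DMD has $O(T^{2/3}(\log T)^{1/3})$ expected regret and expected ROI violation against the best randomized offline policy. We give a shorter proof for the same algorithm, parameters, horizons and distributions, with constants that are no larger. Both bounds are read off one pathwise inequality for the dual variable, whose proof is a single line. The only outside result needed is Hoeffding's inequality. The same argument handles the variant that satisfies the ROI constraint in expectation, without the separate stability analysis previously used for it.

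## 1 Introduction

An autobidder buys impressions for an advertiser who wants as much value as possible without paying more than that value in total. In a first-price auction, it must learn how often each bid wins. It must also decide how much of the surplus from cheap wins to spend on expensive ones.

Li et al. (2025) obtained $\widetilde O(T^{3/4})$ regret for this problem under binary feedback. Anonymous (2026), hereafter *the source paper*, reached the optimal exponent $2/3$ with UCB-DMD. That algorithm maximizes an optimistic score $m_t=r_t+\lambda_tg_t$, where $r_t$ is the estimated reward and $g_t$ the estimated surplus, and then sets $\lambda_{t+1}=\lambda_te^{-\eta g_t}$. Its analysis splits the regret into four terms. The dual term $\sum_t\lambda_tg_t$ is bounded through a second-order expansion, whose remainder needs its own argument because $\lambda_t$ is not capped.

Our observation is that the multiplier can be compared directly with the reward and the score. Both are nonnegative, and so

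$$\lambda_{t+1}-\lambda_t\le \eta e^{\eta}r_t-\eta e^{-\eta}m_t. \tag{1}$$

The multiplier behaves like an account that is credited with the reward and debited with the score. The account stays positive, so the total reward nearly covers the total score, which in expectation covers the benchmark. This is the regret bound. Each credit is at most $2\eta$, so the account grows at most linearly, and its logarithm is $\eta$ times the estimated deficit. This is the violation bound.

The paper contains the following results.

- **Regret and ROI violation.** Theorem 1 proves the main result of the source paper (its Theorem 2 and Proposition 1), with $3\sqrt T$ in place of $6\sqrt T$. The complete proof is in Section 4.2.
- **Feasibility in expectation.** Adding one term to (1) proves its Theorem 3, and reduces the regret charged to the surplus target by a factor of 16 (Theorem 2).
- **Optimality.** For completeness, Theorem 3 gives its lower bound. Here we keep the original method and only shorten the calculation.

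## 2 Related Work

**Online bidding under ROI constraints.** Feng et al. (2023) analyzed the exponential multiplier update in truthful auctions, building on the dual mirror descent framework of Balseiro et al. (2020). Aggarwal et al. (2025) treated non-truthful auctions against Lipschitz bidding functions, and Li et al. (2025) treated the unrestricted randomized benchmark. Hu et al. (2026) obtain $\widetilde O(T^{2/3})$ rates in a linear contextual model, assuming a Lipschitz noise distribution function and Slater's condition. The closest proofs to ours are those of Feng et al. and the source paper. Both telescope $\lambda_t$ and use the sign of the score in the form $\lambda_tg_t\ge-1$. The algorithms and the virtual-price comparison (9) are due to the source paper. Appendix C compares the proofs.

**Bandits and online learning with constraints.** Confidence bounds and pre-drawn feedback are standard (Auer et al., 2002; Lattimore & Szepesvári, 2020). Reading regret and violation from one potential inequality is the pattern of drift-plus-penalty analysis (Neely, 2010), and of Sinha & Vaze (2024) and Sarkar & Sinha (2026). Charging gains and losses at slightly different rates is familiar from multiplicative weights (Arora et al., 2012). Paying for a tightened constraint with a small share of a strictly feasible policy is also a known device; see, for example, Liu et al. (2021).

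## 3 Preliminaries

Values $v_1,\dots,v_T\sim F$ and competing bids $d_1,\dots,d_T\sim G$ lie in $[0,1]$ and are mutually independent. Both distributions are arbitrary and unknown, and we write $G(b)=\Pr(d_t\le b)$. After seeing $v_t$, the learner bids $b_t\in[0,1]$. If $b_t\ge d_t$, it gains $v_t$ and pays $b_t$. It learns only whether this happened.

An offline policy knows $G$ and the value sequence $w\in[0,1]^T$. It places possibly random bids $b'_s$, each without seeing $d_s$. The benchmark is

$$\mathrm{OPT}(w)=\sup\Big\{\mathbb E\sum_{s}w_sG(b'_s)\ :\ \mathbb E\sum_s(w_s-b'_s)G(b'_s)\ge0\Big\}. \tag{2}$$

Let $B=\mathbb E\,\mathrm{OPT}(v_1,\dots,v_T)\in[0,T]$. The expected regret and the signed expected ROI violation are

$$\mathrm{Regret}=B-\mathbb E\sum_tv_tG(b_t),\qquad \Delta=\mathbb E\sum_t(b_t-v_t)G(b_t). \tag{3}$$

We use the inequality of Hoeffding (1963): the mean $\hat q$ of $n$ independent Bernoulli$(q)$ variables satisfies $\Pr(|\hat q-q|>x)\le2e^{-2nx^2}$ for $x>0$.

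## 4 Regret and Sublinear ROI Violation

### 4.1 The UCB-DMD Algorithm

We recall the algorithm with the parameters of the source paper:

$$\eta=T^{-1/2},\qquad L=\log(2T^4),\qquad K=\lceil(T/L)^{1/3}\rceil\le T.$$

Action $k\in\{1,\dots,K\}$ has bid $a_k=k/K$ and virtual price $c_k=(k-1)/K$. Suppose it was played $N_{t,k}$ times before round $t$ and won a fraction $\hat q_{t,k}$ of those plays. Its index is

$$U_{t,k}=\min\Big\{1,\ \hat q_{t,k}+\sqrt{L/(2N_{t,k})}\Big\},$$

with $U_{t,k}=1$ if $N_{t,k}=0$. An extra action $0$ has $a_0=c_0=0$ and $U_{t,0}=1$. Starting from $\lambda_1=1$, define the score

$$S_t(v)=\max_{1\le k\le K}U_{t,k}\big(v+\lambda_t(v-c_k)\big). \tag{4}$$

Round $t$ proceeds as follows.

1. If $v_t>0$, let $k_t$ be the smallest maximizer in (4) at $v=v_t$. Otherwise let $k_t=0$.
2. Bid $b_t=a_{k_t}$ and record the outcome.
3. Put $g_t=(v_t-c_{k_t})U_{t,k_t}$ and $\lambda_{t+1}=\lambda_te^{-\eta g_t}$.

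Write $r_t=v_tU_{t,k_t}$ and $m_t=S_t(v_t)$. Since $c_1=0$, we have $S_t\ge0$ and $S_t(0)=0$. Hence in every round, including those with $v_t=0$,

$$m_t=r_t+\lambda_tg_t\ge0,\qquad 0\le r_t\le1,\qquad |g_t|\le1. \tag{5}$$

### 4.2 Regret and ROI Guarantees

Set

$$W_T=K+2\sqrt{2KTL},\qquad A_T=\frac TK+W_T+\sqrt T\log(1+2\sqrt T).$$

By the choice of $K$, both are $O(T^{2/3}(\log T)^{1/3})$.

**Theorem 1.** *For all $T\ge4$ and all $F$ and $G$, UCB-DMD satisfies*

$$\mathrm{Regret}\le3\sqrt T+W_T+\frac1T,\qquad \Delta\le A_T+\frac1T.$$

The first lemma is the whole analysis of the dual update.

**Lemma 1.** *On every sample path,*

$$0<\lambda_{T+1}\le1+\eta e^{\eta}\sum_tr_t-\eta e^{-\eta}\sum_tm_t. \tag{6}$$

*Proof.* Apply $e^x-1\le xe^x$ at $x=-\eta g_t$, and then (5):

$$\lambda_{t+1}-\lambda_t\le-\eta e^{-\eta g_t}\lambda_tg_t=\eta e^{-\eta g_t}(r_t-m_t)\le\eta e^{\eta}r_t-\eta e^{-\eta}m_t.$$

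Sum over $t$. ∎

Next we pass from estimated quantities to true ones. Draw in advance a table of independent competing bids $d_{k,n}\sim G$, independent of the values, and let the $n$-th play of action $k$ face $d_{k,n}$. Each round still meets a fresh draw from $G$, so (3) is unchanged. Call the table *good* if, for all $1\le k\le K$ and $1\le n\le T$, the fraction of $d_{k,1},\dots,d_{k,n}$ that are at most $a_k$ lies within $\sqrt{L/(2n)}$ of $G(a_k)$. By Hoeffding's inequality and a union bound, the table is bad with probability at most $2KTe^{-L}\le T^{-2}$.

**Lemma 2.** *For a good table and any values, $U_{t,k}\ge G(a_k)$ for all $t$ and $k$, and*

$$\sum_tv_tG(b_t)\ge\sum_tr_t-W_T, \tag{7}$$

$$\sum_t(b_t-v_t)G(b_t)\le\frac TK+W_T-\sum_tg_t. \tag{8}$$

*Proof.* The first claim is immediate from goodness. Let $z_t=r_t-v_tG(b_t)$, which vanishes if $k_t=0$. In the other rounds, goodness gives $z_t\le\min\{1,\sqrt{2L/N_{t,k_t}}\}$, and each integer occurs at most $K$ times among the counts $N_{t,k_t}$. So at most $K$ counts are zero, and the $i$-th smallest positive count is at least $i/K$. Therefore

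$$\sum_tz_t\le K+\sum_{i=1}^T\sqrt{2KL/i}\le W_T,$$

which is (7). For (8), sum the relation

$$(b_t-v_t)G(b_t)+g_t=z_t+a_{k_t}G(a_{k_t})-c_{k_t}U_{t,k_t}\le z_t+1/K.\qquad∎$$

Once the table is fixed, only the values are random. Let $\mathbb E_V$ denote expectation over them.

**Lemma 3.** *For a good table and every $t$,*

$$S_t(v)\ge G(b)\big(v+\lambda_t(v-b)\big)\qquad\text{for all }v,b\in[0,1], \tag{9}$$

*and $\mathbb E_Vm_t\ge B/T$.*

*Proof.* If $v+\lambda_t(v-b)<0$, then (9) holds because $S_t\ge0$. Otherwise choose $k\ge1$ with $c_k\le b\le a_k$, and use $U_{t,k}\ge G(a_k)\ge G(b)$ in (4).

Now fix $v_1,\dots,v_{t-1}$, which fixes $\lambda_t$ and the function $S_t$. Take any sequence $w$ and any policy feasible in (2). Summing (9) over the pairs $(w_s,b'_s)$ and averaging over the bids leaves a nonnegative coefficient on $\lambda_t$. Thus $\sum_sS_t(w_s)\ge\mathrm{OPT}(w)$. Integrating over $w\sim F^T$ gives $T\int S_t\,dF\ge B$. Finally, $\int S_t\,dF$ is the conditional mean of $m_t=S_t(v_t)$. ∎

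*Proof of Theorem 1.* Fix a good table. The right side of (6) is positive, so $\sum_tr_t\ge e^{-2\eta}\sum_tm_t-1/\eta$. By Lemma 3,

$$\mathbb E_V\sum_tr_t\ge(1-2\eta)B-1/\eta\ge B-3\sqrt T.$$

The right side of (6) is also at most $1+2\eta T$, since $e^\eta\le e^{1/2}<2$. Hence

$$-\sum_tg_t=\frac{\log\lambda_{T+1}}{\eta}\le\sqrt T\log(1+2\sqrt T).$$

By (7) and (8), the regret given this table is at most $3\sqrt T+W_T$, and the violation is at most $A_T$. Given a bad table, each is at most $T$. Averaging over the table therefore adds at most $1/T$. ∎

## 5 Terminal ROI Feasibility in Expectation

The second algorithm of the source paper changes only the dual update. In every round it uses

$$\lambda_{t+1}=\lambda_te^{\eta(\varepsilon-g_t)},\qquad \varepsilon=\frac{A_T}{T}+\frac2{T^2}.$$

Its guarantee involves two measures of the available surplus:

$$\sigma=\mathbb E_{v\sim F}\sup_{0\le b\le v}(v-b)G(b),\qquad \kappa=\mathbb E_{v\sim F,\,d\sim G}(v-d)_+.$$

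**Theorem 2.** *If $T\ge16$ and $2\varepsilon\le\sigma$, the modified algorithm satisfies*

$$\Delta\le-\frac1T+\frac2{T^3}<0,\qquad \mathrm{Regret}\le3\sqrt T+W_T+\frac{\varepsilon T}{\sigma}+\frac1T.$$

*In particular, for each $\kappa_{\min}>0$ there are constants $C$ and $T_0$ such that $\Delta\le0$ and $\mathrm{Regret}\le CT^{2/3}(\log T)^{1/3}$ whenever $\kappa\ge\kappa_{\min}$ and $T\ge T_0$.*

*Proof sketch.* The target changes the credit in (1) from $r_t$ to $r_t+\varepsilon\lambda_t$. By (9), the expected score is at least $\sigma\,\mathbb E_V\lambda_t$. A fraction $\varepsilon/\sigma$ of the debit therefore cancels the new credit, however large $\lambda_t$ is. The rest follows the proof of Theorem 1. Appendix A has the details.

## 6 Lower Bound

**Theorem 3.** *For every $T\ge216$ and every possibly randomized algorithm, some instance with $\kappa\ge3/13$ has*

$$\mathrm{Regret}+\tfrac1{12}\max\{\Delta,0\}\ge T^{2/3}/936.$$

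*Proof sketch.* We follow the source paper, but replace its staircase distribution by a continuous curve. All bids then have the same Lagrangian value. Raising the curve on one short interval creates a better bid that the learner cannot locate in time, as in the posted-price bound of Kleinberg & Leighton (2003). Appendix B has the details.

## 7 Conclusion and Scope

Inequality (1) yields the regret and violation bounds of UCB-DMD, and with one more term it yields feasibility in expectation. The algorithms and rates belong to the source paper; our contribution is the shorter argument and the smaller constants. We do not revisit its structure theorem for the offline optimum or the supplementary bounds in its appendices. None of them is needed here.

## AI Use Statement

This paper was written by an AI system. The proofs have not been machine-checked.

## Appendix

## A Omitted Proof of Section 5

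*Proof of Theorem 2.* The relations (5) and Lemmas 2 and 3 still hold. They use only that $\lambda_t$ is positive and is determined by the table and the earlier values. Since $\eta\le1/4$ and $\varepsilon\le\sigma/2\le1/2$,

$$\beta:=e^{\eta(1+\varepsilon)}\in[1,2],\qquad \gamma:=1-2\eta-\varepsilon/\sigma\ge0.$$

*Step 1: the multiplier.* For $x=\eta(\varepsilon-g_t)$ we have $(1-2\eta)\beta\le e^x\le\beta$. As in Lemma 1,

$$\lambda_{t+1}-\lambda_t\le\eta e^x(r_t+\varepsilon\lambda_t-m_t)\le\eta\beta\big(r_t+\varepsilon\lambda_t-(1-2\eta)m_t\big).$$

Fix a good table. By (9), $m_t\ge\lambda_t\sup_{0\le b\le v_t}(v_t-b)G(b)$. As $v_t$ is independent of $\lambda_t$, this gives $\mathbb E_V\lambda_t\le\mathbb E_Vm_t/\sigma$. Take expectations, sum over $t$ and use Lemma 3:

$$0<\mathbb E_V\lambda_{T+1}\le1+\eta\beta\Big(\mathbb E_V\sum_tr_t-\gamma B\Big). \tag{10}$$

*Step 2: the two bounds.* Positivity in (10) gives

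$$\mathbb E_V\sum_tr_t\ge\gamma B-1/\eta\ge B-3\sqrt T-\varepsilon T/\sigma.$$

The regret bound follows from (7), with bad tables again adding at most $1/T$.

The right side of (10) is at most $1+2\eta T$. By Jensen's inequality,

$$\mathbb E_V\sum_t(\varepsilon-g_t)=\eta^{-1}\mathbb E_V\log\lambda_{T+1}\le\sqrt T\log(1+2\sqrt T).$$

By (8), the violation given a good table is at most $A_T-\varepsilon T=-2/T$. If $p\le T^{-2}$ is the probability of a bad table, then

$$\Delta\le-2(1-p)/T+pT\le-1/T+2/T^3.$$

*Step 3: a fixed margin.* Since $v-d\le1$, we have $\kappa\le\kappa/2+\Pr(v-d\ge\kappa/2)$. Bidding $v-\kappa/2$ whenever this is nonnegative therefore shows that $\sigma\ge\kappa^2/4\ge\kappa_{\min}^2/4$. The last claim follows because $\varepsilon=O(T^{-1/3}(\log T)^{1/3})$ with an absolute constant. ∎

## B Omitted Proof of Section 6

We use three standard facts about relative entropy (see Lattimore & Szepesvári, 2020, Chapters 14–15).

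- By the chain rule, the relative entropy between two laws of the interaction is the expected sum, under the first law, of the relative entropies of the individual observations.
- For Bernoulli laws, $\mathrm{kl}(p\|q)\le(p-q)^2/(q(1-q))$.
- By Pinsker's inequality, $\mathbb E_QM-\mathbb E_PM\le T\sqrt{\mathrm{KL}(P\|Q)/2}$ for any random variable $M\in[0,T]$.

*Proof of Theorem 3.* Let every value be $v=4/13$, and let $G_\circ(b)=3/(4-b)$ on $[0,1]$. Divide $[1/3,2/3)$ into $J=\lceil2T^{1/3}\rceil\ge12$ intervals of length $h=1/(3J)$. Under $G_\circ$, some interval $I=[y,y+h)$ receives at most $T/J$ bids in expectation. Let $M$ count the bids in $I$.

Define $G$ to equal $q:=G_\circ(y+h)\in[9/11,9/10]$ on $I$, and $G_\circ$ elsewhere. This is a distribution function, and $\kappa\ge vG(0)=3/13$.

*Step 1: the interval is rarely used.* On $I$ we have $0\le G-G_\circ\le0.27h$, and $q(1-q)\ge0.09$. Each bid in $I$ thus contributes at most $h^2$ to the relative entropy, and other bids contribute nothing. The total is at most $h^2T/J\le1/72$. Under $G$, therefore, $\mathbb EM\le T/J+T/12\le T/6$.

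*Step 2: comparison with the benchmark.* Since $13v=4$, a policy with expected reward $R$ and violation $\Delta$ under $G$ satisfies

$$12R-\Delta=\mathbb E\sum_t(4-b_t)G(b_t)=3T+q\,\mathbb E\sum_t(y+h-b_t)\mathbf 1\{b_t\in I\}. \tag{11}$$

For the learner, Step 1 bounds this by $3T+hT/6$.

Bid $0$ has expected surplus $9/39$, while bid $y$ has expected deficit in $(0,14/39]$. The mixture of the two with zero surplus puts weight at least $9/23>1/3$ on $y$. Applying (11) to this feasible policy gives $12B\ge3T+qhT/3\ge3T+hT/4$.

Subtracting, $\mathrm{Regret}+\Delta/12\ge hT/144=T/(432J)$. The theorem follows from $J\le\frac{13}6T^{1/3}$. ∎

## C Technical Comparison with Earlier Proofs

**The dual update.** Feng et al. (2023) bound $\sum_t\lambda_tg_t$ using a Bregman divergence, local strong convexity, and two cases for the sign of $g_t$. They bound the violation by a separate last-crossing argument. Li et al. (2025) follow that analysis. The source paper is more direct. It expands the exponential to second order, proves $\lambda_tg_t^2\le\lambda_tg_t+2$ by cases, and absorbs this remainder. It then derives a dual regret bound and a growth bound. Lemma 1 has no remainder and no cases. The error of a step is a factor in $[e^{-\eta},e^\eta]$ multiplying two nonnegative quantities, so it costs at most a $2\eta$ fraction of the benchmark.

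**The benchmark and estimation.** Because (6) compares reward with score directly, the four-term decomposition is unnecessary. Lemma 3 applies weak duality to the algorithm's own score, so the true dual function and its average are never introduced. Lemma 2 is the usual confidence argument, also used in the source paper, with a count in place of Cauchy–Schwarz.

**The surplus target.** The source paper derives a contracting recurrence for the expected multiplier and solves it to obtain the uniform bound $8/\sigma$. It then proves a new dual regret bound and inserts that estimate. Appendix A replaces these steps by the substitution $\mathbb E_V\lambda_t\le\mathbb E_Vm_t/\sigma$.
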